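# Sharp sample thresholds for linear non-Gaussian structural equation models with arbitrary edge weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery is often attempted with far fewer observations than variables. For linear non-Gaussian acyclic models (LiNGAMs) with $p$ nodes and indegree $d$, the accepted optimal sample size is $\Theta(d\log\frac pd)$, but attaining it has required a well-conditioned covariance matrix and a minimal signal. This study determines the sample complexity when the edge weights are arbitrary real numbers. The answer depends on the type of the error law. It is infinite for absolutely continuous errors, $\Theta(d\log p/\log 2d)$ for integer-valued errors with finite variance, and only $\Theta(d+\log p)$ for errors with both atoms and a continuous part, such as zero-inflated errors. For growing $d$, the leading constants are also determined. The upper bounds come from one algorithm, which does not know the causal order or the error laws and returns the weights exactly. The rate $d+\log p$ persists for continuous errors with a narrow peak and for data of finite precision.

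## 1 Introduction

A linear structural equation model (SEM) on a directed acyclic graph (DAG) writes each variable as a weighted sum of its direct causes plus an independent error. When the errors are non-Gaussian, the observational distribution identifies the graph, whatever the weights are (Shimizu et al., 2006). This freedom from faithfulness conditions is a main attraction of LiNGAMs.

The finite-sample theory does not share this freedom. Wang and Drton (2020) assume parental faithfulness, and Zhao et al. (2022) assume incoherence. Oh et al. (2025) remove both and obtain the rate $d\log\frac pd$, with a matching lower bound over sub-Gaussian errors. However, their sufficient sample size carries a factor $\lambda^{36}\tau_1^{-4}$. Here $\lambda$ bounds the covariance matrix and its inverse, and $\tau_1$ is the smallest nonzero dependence in a family of regression residuals. The factor diverges when an edge is weak, when paths nearly cancel, or when a hub has many strongly connected children. So a basic question remains: how many samples are needed if, as in the identifiability theorem, nothing is assumed about the weights?

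This study answers the question for three main types of error law.

| Error law | Minimax sample size | Sharp threshold |
|---|---|---|
| Absolutely continuous | $\infty$ | none |
| Integer-valued, finite variance | $\Theta\big(\frac{d\log p}{\log 2d}\big)$ | $\max\big\{d,\frac{2d\log(p/d)}{\log d}\big\}$ as $d\to\infty$ |
| Atoms of total mass $\alpha\in(0,1)$, plus a density | $\Theta(d+\log p)$ | $d/\alpha$ as $d/\log p\to\infty$ |

The first row is elementary and explains why signal conditions have seemed unavoidable. The other rows are the contribution. A single atom in each error law removes the need for all conditions on signal strength, conditioning and moments. Moreover, the sample size falls below $d\log\frac pd$ by an unbounded factor whenever $d\to\infty$ and $p/d\to\infty$. In the last row, which covers shocks that occur only some of the time, the costs of indegree and dimension add rather than multiply.

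Section 2 gives the setting and related work. Section 3 shows that structural equations can be recognized by their ties. Section 4 presents the algorithm and the matching bounds. Section 5 treats continuous errors and finite precision, and Section 6 lists what remains open. All proofs are in the Supplementary.

## 2 Preliminaries

### 2.1 Problem Settings

Let $G$ be a DAG on $V=\{1,\dots,p\}$ whose parent sets satisfy $|\mathrm{Pa}(j)|\le d$, where $1\le d<p$. The model is
$$X_j=\sum_{k\in \mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j,\qquad j\in V,\tag{1}$$
with independent errors and arbitrary nonzero real weights, collected in a matrix $B$. The data are $n$ independent copies $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$ of $X$.

Put $w_j=e_j-\sum_k\beta_{k,j}e_k$, so that $w_j^\top X=\epsilon_j$. These vectors form a basis of $\mathbb R^p$. Hence every $v$ has a unique expansion $v=\sum_ja_jw_j$, and $v^\top X=a^\top\epsilon$. Write $\mathrm{Er}(v)=\{j:a_j\ne0\}$. A nonzero vector $v$ is *sparse* if it has at most $d+1$ nonzero entries, and *pure* if $|\mathrm{Er}(v)|=1$. A sparse vector may involve all $p$ errors.

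For a nondegenerate law $f$, let $\mathcal M_{p,d}(f)$ be the class of models (1) in which each error has law $f$ up to an arbitrary location and nonzero scale. Define
$$\pi_n=\sup_{\widehat G}\ \inf_{M\in\mathcal M_{p,d}(f)}\Pr(\widehat G=G(M)),\qquad n^*=\min\{n:\pi_n\ge 2/3\}.$$
The estimators in this definition may depend on $f$.

### 2.2 LiNGAMs with Atoms

A model is *$\theta$-atomic*, for $\theta\in(0,\frac12]$, if
$$\theta\le\max_x\Pr(\epsilon_j=x)\le1-\theta\qquad\text{for all }j\in V.$$
The error laws may differ between nodes, the locations of the atoms are unknown, and no moments are required. Bernoulli, Poisson, censored and zero-inflated errors are examples.

### 2.3 Relevant Results for Linear SEMs

Gao et al. (2022) obtain the rate $d\log\frac pd$ for Gaussian SEMs with equal error variances. Daskalakis et al. (2025) remove the condition number from that problem, but retain a dependence on the edge weights. Oh et al. (2026) extend the non-Gaussian bounds to cyclic graphs, again under eigenvalue and separation conditions.

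The closest model is that of Misiakos et al. (2023), whose errors are mostly zero. They show that an $\ell_0$ criterion recovers the DAG, with a sample bound exponential in $p$. Choosing a basis greedily by sparsity or entropy is an idea from dictionary learning (Spielman et al., 2012) and from source separation over finite fields (Yeredor, 2011). It is used here with a different score.

Both sharp thresholds have relatives in noiseless regression. The quantity $2d\log(p/d)/\log d$ is the coin-weighing threshold for binary coefficients (see Gebhard et al., 2022). Thresholds set by the discrete mass of a law occur in analog compression (Wu and Verdú, 2010). In the present problem the response is not designated, the coefficients are real, and the design is generated by the unknown model.

## 3 New Properties of LiNGAMs

This section introduces a score that measures how often a variable repeats its values. Fix $\omega\in(0,1]$ and define
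$$\mathcal S(U)=\sum_x\Phi\big(\Pr(U=x)\big),\qquad \Phi(t)=\frac{t^2}{t+\omega}.$$
The score is unchanged by shifts and nonzero rescalings. As $\omega\downarrow0$, it increases to the total mass of the atoms of $U$.

**Proposition 1.** *In a $\theta$-atomic model, let $v\neq0$ be a vector that is not pure. Then for every $j\in\mathrm{Er}(v)$,*
$$\mathcal S(v^\top X)\le\mathcal S(\epsilon_j)-\Delta,\qquad\text{where }\Delta=\omega^2\theta^4/128.$$

The gap does not depend on the weights. For example, take fair coin errors and $\omega=1$. The residual $\epsilon_2+t\epsilon_1$ scores $1/3$ at $t=0$, scores $4/15$ at $t=\pm1$, and scores $1/5$ at every other $t$, however small.

Let $\widehat{\mathcal S}(v)$ be the score of the empirical law of $v^\top\mathbf x^{(1)},\dots,v^\top\mathbf x^{(n)}$. Call the sample *separating* if
$$\widehat{\mathcal S}(v)<\widehat{\mathcal S}(w_j)\quad\text{whenever $v$ is sparse, $v$ is not pure, and }j\in\mathrm{Er}(v).\tag{2}$$

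**Theorem 2.** *On a separating sample, Algorithm 1 below returns $\widehat B=B$, and hence $\widehat G=G$.*

The statistical difficulty lies in proving (2). Sparse hyperplanes have VC dimension of order $d\log\frac{ep}d$, so distribution-free uniform convergence is unavailable at the sample sizes in the table.

## 4 Algorithm

> **Algorithm 1: Maximal-tie LiNGAM algorithm**
>
> **Input:** the sample, an indegree bound $d$, and $\omega\in(0,1]$.
>
> **Step 1) Candidates.** Consider each nonempty $T\subset V$ with $|T|\le d+1$, and each choice of $|T|-1$ linearly independent differences $\mathbf x_T^{(i)}-\mathbf x_T^{(i')}$. Record a nonzero vector supported in $T$ and orthogonal to these differences.
>
> **Step 2) Selection.** Scan the candidates in decreasing order of $\widehat{\mathcal S}$. Keep each one that lies outside the span of those already kept.
>
> **Step 3) Orientation.** Arrange the kept vectors as the rows of a $p\times p$ matrix with nonzero diagonal, and report failure if this is impossible. Rescale the rows to make the diagonal one.
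>
> **Return:** $\widehat\beta_{k,j}$, the negative of entry $(j,k)$, for all $k\ne j$.

There are at most $(d+1)p^{d+1}n^{2d}$ candidates. As in Oh et al. (2025), the number of arithmetic operations is polynomial for fixed $d$.

### 4.1 Theoretical Guarantees

#### 4.1.1 Required Assumptions

**Assumption 3 (Atom Assumption).** *The model is $\theta$-atomic.*

This is the only assumption, and the algorithm does not use $\theta$. The sample size is expressed through
$$\mathcal S_{\min}=\min_j\mathcal S(\epsilon_j)\ge\frac{\theta^2}2,\qquad \rho_s=\sup\big\{\Pr(a^\top\epsilon=x):|\mathrm{supp}\,a|\ge s,\ x\in\mathbb R\big\},$$
with $\rho_s=0$ for $s>p$. Both quantities depend only on the error laws.

#### 4.1.2 Consistency

**Theorem 4.** *Suppose that Assumption 3 holds, and let $\eta\in(0,1]$. There are constants $C,c>0$, depending only on $(\theta,\omega,\eta)$, such that $\Pr(\widehat B=B)\ge1-e^{-cn}$ whenever*
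$$n\ge\frac{(1+\eta)d}{\mathcal S_{\min}}\qquad\text{and}\qquad n\ge C\max_{1\le s\le d+1}\frac{s\log(ep/s)}{\log(1/\rho_s)}.\tag{3}$$
*In particular, for a constant $C'=C'(\theta,\omega)$:*

*(a) $n\ge C'd\log p/\log 2d$ always suffices;*

*(b) $n\ge C'(d+\log p)$ suffices if the atoms of each error have total mass at most $1-\theta$.*

The proof counts a false equation in one of two coordinate systems. If it involves few errors, it is counted by those errors. Otherwise it is counted by its observed variables, and each of its ties is so unlikely that the larger count is affordable.

For integer-valued errors, this argument discards the $d$ observations that are used to fit a false equation. A finer argument recovers them.

**Theorem 5.** *Let $f$ be nondegenerate and integer-valued, let $\eta_0\in(0,1]$, and put*
$$n_0=\max\Big\{d,\ \frac{2d\log(p/d)}{\log d}\Big\}.$$
*Fix any sufficiently small $\omega$. If $n\ge(1+\eta_0)n_0$, then $\Pr(\widehat B=B)\to1$ as $d\to\infty$, uniformly over $p>d$ and $\mathcal M_{p,d}(f)$.*

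Acyclicity matters only in Step 3. For any cyclic model whose $w_j$ are sparse and linearly independent, Steps 1 and 2 recover all structural equations, up to order and scale, from the same number of samples. Knowledge of $d$ can also be removed at the cost of $O(\log p)$ further observations (Section 9.3).

#### 4.1.3 Sample Optimality

**Lemma 6.** *Let $f$ be nondegenerate, $d\le p/2$, and $\eta\in(0,1)$. The limits below are as $d\to\infty$, uniformly in $p$.*

*(i) If $f$ is absolutely continuous, then $\pi_n\le1/2$ for all $n$.*

*(ii) If $f$ has an atom of mass $\theta$, then $\pi_n\le(1-\theta^{2n}/2)^{\lfloor p/3\rfloor}$.*

*(iii) If the Lebesgue-singular part of $f$ has mass $\bar\alpha>0$ and $n\le(1-\eta)d/\bar\alpha$, then $\pi_n\to0$.*

*(iv) If $f$ is integer-valued with finite variance and $n\le(1-\eta)\,2d\log(p/d)/\log d$, then $\pi_n\to0$.*

*(v) If $f$ is supported on $m$ points, then $\pi_n\le(d+2)^{mn}/\binom{p-1}d$.*

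The upper and lower bounds combine into the main result.

**Corollary 7.** *Let $f$ be nondegenerate and $d\le p/2$. Implied constants depend only on $f$.*

*(i) If $f$ is absolutely continuous, then $n^*=\infty$.*

*(ii) If $f$ is finitely supported, or integer-valued with finite variance, then $n^*=\Theta(d\log p/\log2d)$. In the integer-valued case, $n^*=(1+o(1))n_0$ as $d\to\infty$.*

*(iii) If the atoms of $f$ have total mass $\alpha\in(0,1)$, then $n^*=\Theta(d+\log p)$. If the rest of $f$ is absolutely continuous, then $n^*=(1+o(1))d/\alpha$ as $d/\log p\to\infty$.*

*At both sharp thresholds, the limit of $\pi_n$ jumps from $0$ to $1$.*

The two terms of $n_0$ cross at $d=p^{2/3}$. Below that point the cost lies in naming the parents, and above it the cost lies in determining their weights. Each lower bound uses a fixed causal order and known error laws. Hence not knowing these costs nothing, even in the leading constant.

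## 5 Continuous Errors and Finite Precision

Exact ties are an idealization. This section shows that the additive rate survives when ties hold only up to a resolution $\sigma$. By Lemma 6(i), some bounds on the weights are now necessary. They restrict the resolution, but do not otherwise enter the sample size.

**Assumption 8 (Narrow Peak Assumption).** *For some $\theta\in(0,\frac12]$ and $\kappa\ge d+1$, the following hold.*

*(i) With probability $\alpha_j\in[\theta,1-\theta]$, the error $\epsilon_j$ is drawn from a law on an interval of length $\sigma$. Otherwise it is drawn from a law with density at most $\kappa$.*

*(ii) Nonzero weights satisfy $|\beta_{k,j}|\ge1/\kappa$, and $1+\sum_j|\beta_{k,j}|\le\kappa$ for every $k$.*

*(iii) The recorded data $\tilde{\mathbf x}$ differ from $\mathbf x$ by at most $\sigma$ in each entry, possibly adversarially.*

**Theorem 9.** *There are constants $C,c>0$, depending only on $\theta$, with the following property. Suppose that Assumption 8 holds with $0<\sigma\le c\kappa^{-10}$, and that*
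$$n\ge C\Big(d+\log p+\frac{d\log(ep/d)}{\log(1/\sigma)}\Big).\tag{4}$$
*Then an estimator that knows only $(d,\theta,\kappa,\sigma)$ recovers $G$ with probability at least $1-e^{-cn}$. Conversely, for $d\le p/2$, every estimator has success probability at most $\sigma^{-2n}/\binom{p-1}d$ on some such model.*

The converse shows that the last term of (4) has the right order. If $\kappa$ is polynomial in $p$, then inverse-polynomial resolution gives $n=O(d+\log p)$, even when the covariance matrix is exponentially ill-conditioned.

Assumption 8 allows bounded errors with a density, as in Oh et al. (2025). Their lower bound is a worst case over error laws, so there is no conflict. The factor $1/\log(1/\sigma)$ quantifies how much a peaked law improves on that worst case.

## 6 Conclusion

When the errors have atoms, the identifiability of LiNGAMs has a finite-sample counterpart that is uniform over all weights. Its cost is governed by the anti-concentration of sums of errors, and it is generally smaller than $d\log\frac pd$.

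Several questions remain. The leading constant is not determined for bounded $d$. Singular continuous laws are not classified, and the bounds need not match for purely atomic laws outside Corollary 7(ii). Finally, the estimators search over parent sets, and it is not known whether these sample sizes can be reached in time polynomial in both $p$ and $d$.

---

# Supplementary

## 7 Proof for Proposition 1

We have $\Phi(0)=\Phi'(0)=0$, and on $[0,1]$,
$$\frac{\omega^2}4\le\Phi''(t)=\frac{2\omega^2}{(t+\omega)^3}\le\frac2\omega.\tag{5}$$
Hence $\Psi(t)=\Phi(t)-\omega^2t^2/8$ is convex and nonnegative, with $\Psi(0)=0$.

Write $v^\top X=U+R$, where $U=a_j\epsilon_j$. The remainder $R$ is independent of $U$ and involves another error, so its atoms have mass at most $1-\theta$.

Let $g(x)=\Pr(U=x)$, so that $\Pr(U+R=x)=\mathbb E\,g(x-R)$. Summing Jensen's inequality over the countably many atoms of $U+R$ gives $\sum_x\Psi(\mathbb E\,g(x-R))\le\sum_x\Psi(g(x))$. With primes denoting independent copies, it follows that
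$$\mathcal S(U)-\mathcal S(U+R)\ge\frac{\omega^2}8\big[\Pr(U=U')-\Pr(U+R=U'+R')\big].\tag{6}$$

Fix $y\ne0$ and a point $x_0$ with $g(x_0)\ge\theta$. Since $\sum_x g(x)\le1$, some integer $1\le i\le2/\theta$ satisfies $g(x_0+iy)\le\theta/2$. The Cauchy–Schwarz inequality along this progression gives
$$\Pr(U=U')-\Pr(U-U'=y)=\frac12\sum_x\big(g(x)-g(x+y)\big)^2\ge\frac{(\theta/2)^2}{2i}\ge\frac{\theta^3}{16}.$$
Substitute $y=R'-R$, which is nonzero with probability at least $\theta$. The bracket in (6) is then at least $\theta^4/16$. ∎

## 8 Proof for Theorem 2

*Step 1 lists a multiple of each $w_j$.* Let $T=\mathrm{Pa}(j)\cup\{j\}$, and consider all differences $\mathbf x_T^{(i)}-\mathbf x_T^{(i')}$ that are orthogonal to $w_j$. Suppose that some $u$ supported in $T$, not a multiple of $w_j$, is orthogonal to all of them.

For small $t\neq0$, the vector $v=w_j+tu$ is sparse and not pure, and $j\in\mathrm{Er}(v)$. Every tie of $w_j$ is a tie of $v$. Since $\Phi$ is convex and vanishes at zero, it is superadditive. Thus $\widehat{\mathcal S}(v)\ge\widehat{\mathcal S}(w_j)$, contradicting (2). The differences therefore have rank $|T|-1$, as required.

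*Step 2 keeps only pure vectors.* By (2), a candidate that is not pure lies in the span of strictly earlier candidates, so it is rejected. Hence exactly one multiple of each $w_j$ is kept.

*Step 3 is unambiguous.* The true arrangement has a nonzero diagonal. Any other such arrangement would be a nonidentity permutation sending each node to itself or to a parent. This would produce a directed cycle. ∎

## 9 Proof for Theorem 4

### 9.1 Useful Lemmas

Three standard facts are used.

**(F1)** For independent real variables $U_k$ with largest atoms $r_k$, every atom of $\sum_kU_k$ has mass at most $C_0\big(\sum_k(1-r_k)\big)^{-1/2}$, where $C_0$ is universal (Rogozin, 1961). Consequently,
$$\rho_s\le\min\{1-\theta,\ C_0(\theta s)^{-1/2}\}.\tag{7}$$

**(F2)** If $Y$ has independent coordinates whose atoms have mass at most $r$, then $\Pr(Y\perp L)\le r^{\dim L}$ for every subspace $L$. Indeed, the equations determine $\dim L$ coordinates from the others (Odlyzko, 1988).

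**(F3)** Suppose that a class of sets cuts out at most $H$ subsets of any $n$ points. Then its largest empirical deviation exceeds $u$ with probability at most $8He^{-nu^2/32}$ (Devroye et al., 1996, Theorem 12.5).

For a subspace $L\subset\mathbb R^p$, let $\mathrm{supp}\,L$ be the union of the supports of its elements, and put
$$\rho(L)=\sup_z\Pr(\epsilon-z\perp L).$$
A generic element of $L$ has support $\mathrm{supp}\,L$. Hence $\rho(L)\le\rho_s$ whenever $|\mathrm{supp}\,L|\ge s$.

Fix a subspace $W$ of dimension at most $d+1$, an integer $N\ge d$, and vectors $z_1,\dots,z_N$. For independent copies $\epsilon^{(i)}$ of $\epsilon$, define
$$K_J=\{a\in W:a^\top(\epsilon^{(i)}-z_i)=0\text{ for all }i\in J\},\qquad K=K_{\{1,\dots,N\}}.\tag{8}$$
The next lemma is a sample compression bound in the style of Littlestone and Warmuth (1986).

**Lemma 10.** *For $r<1$, we have $\Pr(\rho(K)\le r)\le2^Nr^{N-d}$.*

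*Proof.* On this event $K\ne\{0\}$, so $K=K_J$ for some $J$ of size $d$. Fix $J$ and condition on its observations. If $\rho(K_J)\le r$, each of the other $N-d$ equations holds throughout $K_J$ with probability at most $r$, independently. Sum over $J$. ∎

### 9.2 Proof of the Theorem

Set
$$\delta=\min\Big\{\frac\Delta3,\frac{\eta\theta^2}{24}\Big\},\quad m=\Big\lceil\frac1{\omega\delta}\Big\rceil,\quad N=\lceil(\mathcal S_{\min}-3\delta)n\rceil,\quad b=\frac{\eta\theta^2}8.$$
Since $3\delta\le\eta\mathcal S_{\min}/4$, the first condition in (3) gives
$$N\ge(1-\eta/4)\mathcal S_{\min}n\ge(1+\eta/2)d,\qquad N-d\ge\eta N/3\ge bn.\tag{9}$$
By (7), there is $s_0=s_0(\theta,\omega,\eta)\geq1$ such that
$$(2m+2)\rho_s^{b/2}\le e^{-1}\qquad\text{for all }s>s_0.\tag{10}$$

Define two events:

- $\mathcal E_1$: every $v$ with $1\le|\mathrm{Er}(v)|\le s_0$ satisfies $|\widehat{\mathcal S}(v)-\mathcal S(v^\top X)|\le\delta$.
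- $\mathcal E_2$: every sparse $v$ with $|\mathrm{Er}(v)|>s_0$ satisfies $\widehat{\mathcal S}(v)<\mathcal S_{\min}-\delta$.

By Proposition 1 and $2\delta<\Delta$, the sample is separating on $\mathcal E_1\cap\mathcal E_2$. By Theorem 2, it remains to bound the two failure probabilities.

Since $\rho_1\ge\theta$, the term $s=1$ in (3) ensures $n\ge C\log(ep)/\log(1/\theta)$. In particular, we may assume $n\ge m/\delta$.

**The event $\mathcal E_1$.** By (5), $|\Phi(t)-\Phi(u)|\le(t+u)|t-u|/\omega$. So for any two laws $P$ and $Q$,
$$|\mathcal S(P)-\mathcal S(Q)|\le\frac2\omega\sup_x|P\{x\}-Q\{x\}|.\tag{11}$$
Affine hyperplanes in $\mathbb R^{s_0}$ cut out at most $(n+1)^{s_0}$ subsets of $n$ points, because each such subset is determined by an affine basis of at most $s_0$ of its points. Apply (F3) to each set of $\min\{p,s_0\}$ errors, with $u=\omega\delta/2$. This gives
$$\Pr(\mathcal E_1^c)\le8\big(p(n+1)\big)^{s_0}e^{-n\omega^2\delta^2/128}.\tag{12}$$

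**The event $\mathcal E_2$.** Suppose that $v$ violates $\mathcal E_2$. Apart from its $m$ most frequent values, every value of $v^\top\mathbf x^{(i)}$ has frequency at most $1/m$. These rarer values contribute at most $1/(m\omega)\le\delta$ to the score. Since $\Phi(t)\le t$, the $m$ most frequent values cover at least $(\mathcal S_{\min}-2\delta)n$ observations.

Label each observation by which of these values it takes, or by $0$ if it takes none. There are at most $(m+1)^n$ labelings. For a fixed labeling, call the first observation in each nonzero class its anchor. At least $N$ other observations carry nonzero labels, and we use the first $N$. Condition on the anchors, and let $z_i$ be the error vector of the anchor of observation $i$. The coefficient vector $a$ of $v$ then satisfies the $N$ equations in (8).

There are two cases.

- If $s=|\mathrm{Er}(v)|\le d$, take $W$ to be the coordinate subspace on $\mathrm{Er}(v)$. There are $\binom ps$ choices, and $\rho(K)\le\rho_s$.
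- Otherwise choose $T\supset\mathrm{supp}\,v$ with $|T|=d+1$, and take
$$W_T=\Big\{a:\sum_ja_jw_j\text{ is supported in }T\Big\}.$$
This deterministic subspace has dimension $d+1$. There are $\binom p{d+1}$ choices, and $\rho(K)\le\rho_{\max\{s_0,d\}+1}$.

Lemma 10 and (9) give
$$\Pr(\mathcal E_2^c)\le(2m+2)^n\Big[\sum_{s_0<s\le d}\binom ps\rho_s^{bn}+\binom p{d+1}\rho_{\max\{s_0,d\}+1}^{bn}\Big].\tag{13}$$
If $C\ge2/b$, then (3) implies $\binom ps\rho_s^{bn/2}\le1$ for all $s\le d+1$. By (10) and the monotonicity of $\rho_s$, the right side of (13) is at most $(d+1)e^{-n}\le(n+1)e^{-n}$. Together with (12), this proves the main claim for large $C$.

**The two special cases.** For (a), inequality (7) gives $\log(1/\rho_s)\ge c_\theta\log2s$, and $s/\log2s$ is nondecreasing on the positive integers. For (b), a sum has no atoms once one of its independent summands is drawn from an atomless law. Hence $\rho_s\le(1-\theta)^s$, and the maximum in (3) is at most $\log(ep)/\theta$. ∎

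### 9.3 Unknown Indegree

Run Steps 1 and 2 for every indegree bound, and pool the at most $p^2$ vectors kept. If the sample is separating for the true $d$, the pool contains a multiple of each $w_j$.

Rescore the pool on $n'$ fresh observations. Apply (F3) to the level sets of each pooled vector and use (11). All scores are then accurate to within $\Delta/3$ with probability at least $1-e^{-cn'}$, provided $n'\ge C\log p$. By Proposition 1 and the argument of Section 8, Steps 2 and 3 applied to the pool return $B$.

## 10 Proof for Theorem 5

Shifting the errors does not affect ties, and rescaling them only rescales the coordinates of $a$. We may therefore assume that all errors have law $f$. Choose $\theta$ so that $f$ has two atoms of mass at least $\theta$, and let $g\ge1$ be the distance between them.

The next lemma combines the Fourier method of Halász (1977) with the auxiliary sparse rows of Kahn et al. (1995). Its exponent counts all $N$ observations, whereas that of Lemma 10 counts only $N-d$.

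**Lemma 11.** *Fix $\eta\in(0,\frac14)$ and put $s_1=\lceil d^{1-\eta}\rceil$. In the setting of (8), if $N\ge(1+\eta)d$ and $d\ge d_0(\eta,\theta)$, then*
$$\Pr(|\mathrm{supp}\,K|\ge s_1)\le d^{-(1/2-2\eta)N}.$$

*Proof.* Put
$$\ell=\lfloor d^{1/2-\eta}\rfloor,\qquad\mu=\theta^2/\ell^2,\qquad\zeta=e^{-\mu s_1/4}\le e^{-\theta^2d^\eta/4}.$$
Let $Y$ have independent coordinates $g(P_k-P_k')$, where $P_k$ and $P_k'$ are independent Poisson variables with mean $\mu/2$. Define $q(L)=\Pr(Y\perp L)$. By Fourier inversion, each atom of $Y_k$ has mass at most
$$\int_0^1e^{-\mu(1-\cos2\pi t)}dt\le1-\mu+\tfrac34\mu^2\le1-\mu/4.$$
So (F2) gives
$$q(L)\le\zeta\qquad\text{if }\dim L\ge s_1.\tag{14}$$

**Step 1: comparison of $\rho$ and $q$.** We claim that
$$\rho(L)\le q(L)/\ell+\zeta\qquad\text{if }s:=|\mathrm{supp}\,L|\ge s_1.\tag{15}$$

Let $\Lambda=\mathbb Z^p\cap L^\perp$. The group $\mathbb Z^p/\Lambda$ is torsion-free, so the annihilator of $\Lambda$ in $(\mathbb R/\mathbb Z)^p$ is a connected torus. Its Haar probability measure $\nu$ satisfies $\int e^{2\pi i\xi^\top y}d\nu(\xi)=1\{y\in\Lambda\}$ for $y\in\mathbb Z^p$. Define
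$$F(\xi)=\sum_k(1-\cos2\pi g\xi_k)=2\sum_k\sin^2(\pi g\xi_k).$$
We have $ge_k\in\Lambda$ exactly when $k\notin\mathrm{supp}\,L$, so $\int F\,d\nu=s$.

The characteristic function of $f$ satisfies $|\mathbb Ee^{2\pi it\epsilon_k}|^2\le1-2\theta^2(1-\cos2\pi gt)$. Also, for each $z$, the set $\{y\in\mathbb Z^p:y-z\perp L\}$ is empty or a coset of $\Lambda$. Fourier inversion therefore gives
$$\rho(L)\le\int e^{-\theta^2F}d\nu,\qquad q(L)=\int e^{-\mu F}d\nu.$$

The function $\sqrt F$ is subadditive. Hence the $\ell$-fold sumset of $\{F\le u\}$ lies in $\{F\le\ell^2u\}$. Kneser's (1956) inequality states that $\nu(A+A')\ge\min\{1,\nu(A)+\nu(A')\}$ for nonempty compact subsets of a connected compact abelian group. If $\ell^2u<s$, then $\nu(F\le\ell^2u)<1$, because $F$ has mean $s$. In that case Kneser's inequality gives $\nu(F\le u)\le\nu(F\le\ell^2u)/\ell$. Therefore
$$\int e^{-\theta^2F}d\nu=\int_0^\infty e^{-t}\nu(F\le t/\theta^2)\,dt\le\frac1\ell\int_0^{\mu s}e^{-t}\nu(F\le t/\mu)\,dt+e^{-\mu s}.$$
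This proves (15).

**Step 2: light subspaces.** Call a subspace $L\subset W$ with $|\mathrm{supp}\,L|\ge s_1$ *light* if $q(L)\le2\ell\zeta$, and *heavy* otherwise. A light subspace has $\rho(L)\le3\zeta$ by (15). Since $N-d\ge\eta N/2$, Lemma 10 gives, for large $d$,
$$\Pr(K\text{ is light})\le2^N(3\zeta)^{N-d}\le d^{-N}.$$

**Step 3: heavy subspaces.** A heavy subspace satisfies $\rho(L)\le2q(L)/\ell$ and $\zeta\le q(L)/2$. Draw copies $Y^{(1)},\dots,Y^{(d)}$ of $Y$, independently of each other and of the data. Let $H$ be the set of vectors in $W$ orthogonal to all of them. For every heavy $L$,
$$\Pr(L\subset H,\ \dim H\le s_1)\ge(q(L)/2)^d.\tag{16}$$

To see this, expose the copies in turn. While the current solution space has dimension greater than $s_1$, (14) applies to it. The next copy is then orthogonal to $L$ and lowers the dimension with probability at least $q(L)-\zeta\ge q(L)/2$. At most $d$ such steps are needed. Each remaining copy only has to be orthogonal to $L$. This proves (16).

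If $K\subset H$ and $\dim H\le s_1$, then $K=H\cap K_J=:L_J$ for some $J$ of size $s_1$. Apply (16) with $L=K$, conditionally on the data, to obtain
$$\Pr(K\text{ is heavy})\le\sum_{|J|=s_1}\mathbb E\Big[1\{L_J\text{ is heavy}\}\Big(\frac2{q(L_J)}\Big)^d\prod_{i\notin J}1\{\epsilon^{(i)}-z_i\perp L_J\}\Big].$$
The observations outside $J$ are independent of $L_J$. For heavy $L_J$, the product therefore has conditional mean at most $(2q(L_J)/\ell)^{N-s_1}$. For large $d$ we have $N-s_1\ge d$, so the remaining power of $q(L_J)$ is at most one. Thus
$$\Pr(K\text{ is heavy})\le8^N\ell^{-(N-s_1)}\le d^{-(1/2-\eta-o(1))N}.$$
Adding the light and heavy bounds proves the lemma. ∎

*Proof of Theorem 5.* Let $\eta=\eta_0/20$, and take $\omega$ small enough that $\mathcal S_{\min}\ge1-\eta$. The first condition in (3) holds, and we keep the notation of Section 9.2. By (9),
$$N\ge(1-2\eta)n\ge(1+16\eta)n_0.$$
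A weighted average of the two terms of $n_0$ shows that $n_0\ge\frac23d\log p/\log d$. Hence $s_1\log(ep)=o(n)$. It follows that (12) tends to zero. It also follows that $\binom ps\rho_s^{bn/2}\le1$ for all $s\le s_1$ when $d$ is large. So the terms of (13) with $s\le s_1$ sum to $o(1)$.

For vectors with $|\mathrm{Er}(v)|>s_1$, use the subspaces $W_T$ and Lemma 11. Their contribution to $\Pr(\mathcal E_2^c)$ is at most
$$(m+1)^n\binom p{d+1}d^{-(1/2-2\eta)N}.$$
Here $(m+1)^n=d^{o(N)}$, and
$$\binom p{d+1}\le(ep/d)^{d+1}\le d^{(1/2+o(1))n_0}\le d^{(1/2+o(1))N/(1+16\eta)}.$$
Since $(1-4\eta)(1+16\eta)>1$, the contribution tends to zero. Theorem 2 completes the proof. ∎

## 11 Proof for Lower Bounds of Sample Complexity

*Proof of Lemma 6.* All errors below have law exactly $f$, and unspecified nodes have no parents. The worst-case success probability is bounded by an average over models. By conditioning on any auxiliary randomness, we may take the estimator to be deterministic.

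**(i)** Compare the empty graph with the model $X_2=tX_1+\epsilon_2$. Translation is continuous in $L^1$. Hence, for fixed $n$, the total variation distance between the two sample laws tends to zero as $t\to0$.

**(ii)** Form $\lfloor p/3\rfloor$ disjoint triples. In each, a fair coin chooses one of the first two nodes as the parent of the third, with weight one. The first two data columns coincide with probability at least $\theta^{2n}$. When they do, the coin remains fair given the data. The triples are independent, which gives the bound.

**(iii)** Draw $\gamma\sim N(0,I_{d-1})$ and $k^*$ uniformly from $\{d,\dots,p-1\}$. Set
$$X_p=t\sum_{k<d}\gamma_kX_k+t^2X_{k^*}+\epsilon_p.$$
Reveal to the estimator the set $Z$ of observations in which $\epsilon_p$ comes from the singular part of $f$, together with those error values. Condition on this information and on the first $p-1$ columns. Let $D$ be the data submatrix with rows $Z$ and columns $1,\dots,d-1$.

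The remaining data are equivalent to $D\gamma+t\mathbf x_{Z,k^*}$ and the responses outside $Z$. Given $\gamma$, the latter form an absolutely continuous vector shifted by an amount that vanishes as $t\to0$. If $D$ has full row rank, then $D\gamma$ also has a density. In that case, as $t\to0$, the remaining data converge in total variation to a law that does not depend on $k^*$. By dominated convergence,
$$\pi_n\le\frac1{p-d}+\Pr(D\text{ lacks full row rank}).$$

Chebyshev's inequality gives $|Z|\le(1-\eta/2)d$ with probability tending to one. Let $r<1$ be the largest atom of $f$. Given such a $Z$, (F2) shows that each row of $D$ lies in the span of the earlier rows with probability at most $r^{\eta d/2}$. A union bound finishes the proof.

**(iv) and (v)** Let $X_p=\sum_{k\in S}X_k+\epsilon_p$, with $S$ uniform among the $d$-subsets of $\{1,\dots,p-1\}$. The first $p-1$ columns are independent of $S$. Given those columns, the estimator has at most $|A|$ outputs as the last column $\mathbf x_p$ ranges over a fixed finite set $A$. Therefore
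$$\pi_n\le\Pr(\mathbf x_p\notin A)+|A|\Big/\binom{p-1}d.$$

For (v), $X_p$ takes at most $(d+2)^m$ values, and we let $A$ contain all possible columns.

For (iv), let $A$ consist of the integer points within distance $\sqrt{n(d+1)\mathrm{Var}(\epsilon_1)\log d}$ of $\mathbb E\mathbf x_p$. Markov's inequality gives $\Pr(\mathbf x_p\notin A)\le1/\log d$. For large $d$, a volume bound gives
$$|A|\le(C_fd\log d)^{n/2}\le(p/d)^{(1-\eta/2)d}.$$
Finally, $\binom{p-1}d\ge\frac12(p/d)^d$ and $p/d\ge2$. ∎

*Proof of Corollary 7.* Part (i) is Lemma 6(i). The upper bounds follow from Theorems 4 and 5. For the constant $1/\alpha$, choose $\eta$ and $\omega$ small in (3). Then $\mathcal S_{\min}$ is close to $\alpha$, and the second condition requires only $O(\log p)=o(d)$ observations.

Lemma 6(ii) gives $n^*\ge c\log p$, which settles the lower bounds for bounded $d$. For large $d$, combine it with Lemma 6(iii)–(v) and the identity $d+d\log(p/d)/\log d=d\log p/\log d$. Lemma 6(iii) and (iv) also give $\pi_n\to0$ below the sharp thresholds. ∎

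## 12 Proof for Theorem 9

**The estimator.** Put $\eta=\theta^2/8$. A *band* is a pair $(v,u)$ with $v$ sparse, $\|v\|_\infty=1$ and $u\in\mathbb R$. Its incidence set is
$$I=\{i:|v^\top\tilde{\mathbf x}^{(i)}-u|\le2\kappa\sigma\}.$$
A band is *eligible* if $|I\setminus I'|>2\eta n$ for the incidence set $I'$ of every band already chosen. Choose an eligible band with the largest $|I|$, and repeat until $p$ bands are chosen. For each, record the set $\{k:|v_k|>1/(2\kappa^2)\}$. Orient these sets by the matching in Step 3 of Algorithm 1.

**Active indices.** Write $v=\sum_ja_jw_j$, and call $j$ *active* if $|a_j|\ge1/(3\kappa^3)$. Assumption 8(ii) gives $\|\sum_ja_jw_j\|_\infty\le\kappa\|a\|_\infty$ for every $a$. Hence every band has an index with $|a_j|\ge1/\kappa$.

If this is the only active index, then $\|v-a_jw_j\|_\infty\le1/(3\kappa^2)$. The nonzero entries of $a_jw_j$ have magnitude at least $1/\kappa^2$. So the recorded set is exactly $\mathrm{Pa}(j)\cup\{j\}$.

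**Two events.** Let $Z_j$ be the set of observations in which $\epsilon_j$ comes from its peak. The vector $w_j/\|w_j\|_\infty$, with a suitable $u$, gives a band with $I\supset Z_j$. Call it the true band of $j$. We claim that, with probability at least $1-e^{-cn}$,
$$|Z_j\setminus Z_k|\ge4\eta n\quad\text{for all }j\ne k,\tag{17}$$
$$|I\setminus Z_k|<\eta n\quad\text{for every band and each of its active indices }k.\tag{18}$$
By Hoeffding's inequality, (17) fails with probability at most $p^2e^{-n\theta^4/2}$.

For (18), condition on all the sets $Z_j$ and put $N=\lceil\eta n\rceil$. On an incidence set we have $|a^\top\epsilon^{(i)}-u|\le3\kappa\sigma$. Divide by $a_k$. A violation of (18) then gives a set $T$ of size $d+1$, an index $k$, and a set $J$ of $N$ observations outside $Z_k$ for which the polyhedron
$$\{(a,u):a\in W_T,\ a_k=1,\ |a^\top\epsilon^{(i)}-u|\le9\kappa^4\sigma\text{ for all }i\in J\}$$
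is nonempty.

This polyhedron lies in an affine space of dimension $d+1$. By the optimality conditions and Carathéodory's theorem for cones, its minimum-norm point is already determined by $d+1$ of the observations. Condition on those observations. In every other observation of $J$, the error $\epsilon_k$ has density at most $\kappa$ and is independent of the other errors. Each such observation therefore satisfies its constraint with probability at most $18\kappa^5\sigma\le\sqrt\sigma$.

For small $c$ and large $C$, we have $2e/\eta\le\sigma^{-1/8}$ and $N\ge2(d+1)$. So, by (4), the failure probability of (18) is at most
$$p\binom p{d+1}\binom nN2^N\sigma^{(N-d-1)/2}\le p\,(ep/d)^{d+1}\sigma^{N/8}\le\sigma^{N/16}.$$
This proves the claim.

**Correctness.** We show by induction that each chosen band has exactly one active index $j$, that these indices are distinct, and that its incidence set $I_j$ satisfies $|I_j|\ge|Z_j|$. By (18), the last property implies $|Z_j\setminus I_j|<\eta n$.

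A band with an already used active index $j$ has
$$|I\setminus I_j|\le|I\setminus Z_j|+|Z_j\setminus I_j|<2\eta n,$$
so it is ineligible. The true band of an unused index $j$ is eligible, because $|Z_j\setminus I_k|>3\eta n$ for every used $k$, by (17) and (18).

Hence the next chosen band has only unused active indices, and $|I|\ge|Z_j|$ for each such index $j$. If it had two, $j$ and $k$, then
$$|I|<|Z_j\cap Z_k|+2\eta n\le|Z_j|-2\eta n,$$
a contradiction. This completes the induction. All the sets $\mathrm{Pa}(j)\cup\{j\}$ are recovered, and their orientation is unique by Section 8.

**The converse.** Let every error be an equal mixture of the uniform laws on $[0,\sigma]$ and $[0,1]$. Set $X_p=d^{-1/2}\sum_{k\in S}X_k+\epsilon_p$, with $S$ uniform as in Section 11. These models satisfy Assumption 8.

Given $S$ and the other columns, $\mathbf x_p$ has density at most $\sigma^{-n}$ on $[0,\sqrt d+1]^n$. The decision regions for different $S$ are disjoint. Since $\sqrt d+1\le\kappa\le1/\sigma$, the average success probability is at most
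$$\frac{(\sqrt d+1)^n\sigma^{-n}}{\binom{p-1}d}\le\frac{\sigma^{-2n}}{\binom{p-1}d}.\qquad∎$$
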